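# The Price of Continuity in Hierarchical Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical least squares are a standard tool to control a redundant robot with conflicting objectives. Their optimum can jump at singularities and when a task is inserted or removed. This paper determines how steep a control law must be to remove these jumps while respecting the priorities. We consider $p$ levels of equalities and inequalities and a command of bounded norm. The task data are bounded, Lipschitz and tame (for example semialgebraic) on a closed convex set of states. The command must solve every level to a tolerance $\eta$, for some state within $\delta$ of the true one. We prove that a Lipschitz constant of order $1/(\delta+\eta^p)$ is always achievable, up to a factor depending on the hierarchy. For each $p\ge2$, we give a hierarchy on which no controller improves this order.

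At the exact state, each level thus costs a factor $1/\eta$ in the worst case. Once a state error $\delta>0$ is allowed, the tolerance can be made arbitrarily small at no cost. This follows from a global form of the Yomdin–Gromov lemma, in which one diffeomorphism close to the identity replaces the usual collection of charts. That result proves existence only. For polynomial data, we also give an explicit controller based on a short delay. With $s$ inequality rows, its constant is $2^s/\delta$ up to polynomial factors, and the factor $2^s$ cannot be avoided in general.

## 1 Introduction

A redundant robot is usually given more objectives than it can achieve. Ordering them by priority settles the conflicts: each task is solved in the least-square sense among the commands that are optimal for the more important ones. This scheme was formalized for equalities in [Siciliano and Slotine, 1991] and extended to inequalities in [Kanoun et al., 2011]. The solver of [Escande et al., 2014] made it fast enough for whole-body control.

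To be executed, the command must also vary slowly enough. In [Escande et al., 2014], continuity is established away from the singularities, and continuity under the insertion or removal of a task is left open. Singularities are hard to avoid, since conflicts between levels create them even when each task is regular [Chiaverini, 1997]. Their effect on the closed loop is studied in [An and Lee, 2019].

Several remedies have been proposed. The inverse can be damped [Wampler, 1986], or second-order terms can be added [Pfeiffer et al., 2023]. Transitions between sets of tasks can be interpolated [Lee et al., 2012, Kim et al., 2019]. The hierarchy can also be replaced by a weighted sum [Bouyarmane and Kheddar, 2018]. A weighted optimum is continuous, but it becomes steeper as the weights are spread to restore the priorities. To our knowledge, the best possible trade-off between priority and continuity is not known. In particular, it is not known whether stricter priorities must always be paid for by a steeper law.

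We answer this question using two notions of error: a tolerance $\eta$ on the optimality of each level, and a resolution $\delta$ on the state. Commands lie in the unit ball, and the data are continuous and bounded on a closed convex set. The contributions are the following.

- For Lipschitz data and $\delta=0$, a Lipschitz constant $O(\eta^{-p})$ is achievable (Th. 3.1).
- For each $p\ge2$, one hierarchy of $p$ equalities forces a constant $\Omega(1/(\delta+\eta^p))$ for small $\eta$ and $\delta$, even on controllers with memory (Th. 3.2).
- For tame data and any fixed $r$, there is a $C^r$ feedback whose $k$-th derivative is $O(\delta^{-k})$, **uniformly in $\eta$** (Th. 4.5). No rank or feasibility assumption is needed. The proof rests on a reparametrization theorem for bounded definable families of $C^r$ maps (Th. 4.1).
- For data of degree $d$, with $n$ command variables and $s$ inequality rows, a delayed controller achieves the constant $40\cdot2^s d^2n^3/\delta$ for every $\eta$. The factor $2^s$ is necessary in the worst case (Th. 5.1 and 5.2).

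The constants hidden in $O$ and $\Omega$ depend on the hierarchy. The problem is stated in Sec. 2. The first two bounds are proved in Sec. 3, the smooth feedback is built in Sec. 4 and the delayed controller in Sec. 5. An application to inverse kinematics is given in Sec. 6.

## 2 Hierarchies of tasks and continuity

### 2.1 Context: parametric hierarchies

The *state* $\theta$ gathers the configuration, the targets and any other parameter of the tasks. It lies in a closed convex set $\Theta\subset\mathbb R^N$. The *command* $x$, typically a joint velocity, lies in the closed Euclidean unit ball $B\subset\mathbb R^n$.

Level $k$ is given by a matrix $A_k(\theta)$ and a vector $b_k(\theta)$. Each of its rows is an equality $ax=b$ or an inequality $ax\le b$. The slack $w_k(x,\theta)$ has the component $ax-b$ for an equality and $\max(ax-b,0)$ for an inequality. The hierarchical quadratic program (HQP) is

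$$\operatorname*{lex\,min}_{x\in B}\ \{\|w_1(x,\theta)\|,\dots,\|w_p(x,\theta)\|\}.\tag{1}$$

The entries of $A_k$ and $b_k$ are always assumed continuous and bounded. We fix a bound $R\ge1$ on all the $\|w_k\|$ over $B\times\Theta$. The hierarchy is *Lipschitz* if these entries are Lipschitz. There is then a constant $\ell$ such that

$$\big|\,\|w_k(x,\theta)\|-\|w_k(x',\theta')\|\,\big|\le \ell\,(\|x-x'\|+\|\theta-\theta'\|).\tag{2}$$

The hierarchy is *tame* if $\Theta$ and the entries are definable in an o-minimal structure (see App. A). This covers semialgebraic data, as well as sines and cosines of bounded joint angles.

### 2.2 Continuity of the exact optimum [Escande et al., 2014]

Without the bound on $x$, the least-norm optimum of a hierarchy of equalities is continuous wherever the stacked matrices keep a constant rank. At a change of rank it can jump, and the bound does not help. Take $n=1$, $\Theta=[-1,1]$, the first level $\theta x=1$ and the second level $x=0$. The optimum is $\operatorname{sign}\theta$. It takes three values only, so a continuous command that is always exactly optimal for some state is constant. Some tolerance is therefore needed.

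### 2.3 Tolerance, resolution and gain

A command $x\in B$ is **$\eta$-optimal** at $\theta$ if, for every level $k$ and every $y\in B$,

$$\big(\forall j<k,\ \|w_j(y,\theta)\|\le\|w_j(x,\theta)\|\big)\ \Longrightarrow\ \|w_k(x,\theta)\|\le\|w_k(y,\theta)\|+\eta.\tag{3}$$

In words, no level can gain more than $\eta$ without degrading a level having priority. For $\eta=0$, this is optimality for (1). Analogous notions are used for leximin problems in [Hartman et al., 2023, Abernethy et al., 2024]. We always take $0<\eta<1$.

A *motion* is a 1-Lipschitz curve $\theta(t)\in\Theta$, $t\ge0$. A *controller* associates with each motion a curve $x(t)\in B$, where $x(t)$ depends only on the motion up to time $t$. A *feedback* is a controller of the form $x(t)=u(\theta(t))$.

A controller has **accuracy $(\eta,\delta)$** if $x(t)$ is always $\eta$-optimal at some state of $\Theta$ within distance $\delta$ of $\theta(t)$. The resolution $\delta\ge0$ plays the role of a sensor error, as in the graph approximations of [Cellina, 1969].

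The **gain** of a controller is the supremum, over all motions, of the Lipschitz constant of $x(t)$. For a velocity command, it is the worst acceleration. The gain of a feedback is at most the Lipschitz constant of $u$.

### 2.4 Weighted resolution

The classical continuous approximation of (1) minimizes over $B$ the function

$$F_\lambda(x,\theta)=\sum_{k=1}^p\lambda^{k-1}\|w_k(x,\theta)\|^2+\lambda^p\|x\|^2 .\tag{4}$$

For $\lambda>0$, this function is strictly convex in $x$. Its minimizer $x_\lambda(\theta)$ is unique, hence continuous in $(\theta,\lambda)$.

**Lemma 2.1.** *Let $\lambda=\eta^2/(3R^2)$. Every $x\in B$ such that $F_\lambda(x,\theta)\le \min_BF_\lambda(\cdot,\theta)+\lambda^p$ is $\eta$-optimal at $\theta$.*

*Proof.* Let $y$ satisfy the premise of (3). In the inequality $F_\lambda(x)\le F_\lambda(y)+\lambda^p$, the levels $j<k$ can be dropped from both sides. Dividing by $\lambda^{k-1}$ gives

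$$\|w_k(x)\|^2\le\|w_k(y)\|^2+R^2\Big(\frac{\lambda}{1-\lambda}+\lambda\Big)\le\|w_k(y)\|^2+\eta^2.\qquad\square$$

## 3 Cost of the priority levels

### 3.1 A continuous cascade

**Theorem 3.1.** *A Lipschitz hierarchy admits a feedback of accuracy $(\eta,0)$ and of gain at most $n(1+4\ell/\eta)^p$.*

*Proof.* Set $K_0(\theta)=B$ and

$$m_k(\theta)=\min_{x\in K_{k-1}(\theta)}\|w_k(x,\theta)\|,\qquad K_k(\theta)=\{x\in K_{k-1}(\theta):\ \|w_k(x,\theta)\|\le m_k(\theta)+\eta\}.$$

These sets are nonempty, compact and convex. If $x\in K_p$ and $y$ satisfies the premise of (3), then $y\in K_{k-1}$, so $\|w_k(y)\|\ge m_k$. Every point of $K_p$ is thus $\eta$-optimal.

Take two states $\theta,\theta'$ at distance $\Delta$. Let $h_k$ be the Hausdorff distance between $K_k(\theta)$ and $K_k(\theta')$, and let $e=2\ell(h_{k-1}+\Delta)$. By (2), the two values of $m_k$ differ by at most $e/2$. Any $x\in K_k(\theta)$ is within $h_{k-1}$ of some $x'\in K_{k-1}(\theta')$, and then

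$$\|w_k(x',\theta')\|\le m_k(\theta')+\eta+e.$$

Move $x'$ toward a point attaining $m_k(\theta')$, by the fraction $e/(\eta+e)$ of the way. By convexity the new point is in $K_k(\theta')$, and the move has length at most $2e/\eta$. By symmetry,

$$h_k+\Delta\le(1+4\ell/\eta)(h_{k-1}+\Delta).$$

Finally, let $u(\theta)$ be the Steiner point of $K_p(\theta)$. The Steiner point of a compact convex set $K$ is $n$ times the mean of $v\max_{x\in K}v^Tx$ over the unit vectors $v$. It belongs to $K$ [Schneider, 2014], and the formula shows that it is $n$-Lipschitz for the Hausdorff distance. $\square$

### 3.2 Lower bound

Let $n=p\ge2$ and $\theta=(a,\beta,\varepsilon)\in[-1,1]^3$. Consider the following hierarchy, with one equality per level:

$$a x_1-\varepsilon x_p=\beta\quad\prec\quad ax_2=x_1\quad\prec\ \cdots\ \prec\quad ax_p=x_{p-1}.\tag{5}$$

Its determinant is $a^p-\varepsilon$. A change of $\varepsilon$ of order $a^p$ thus reverses the direction in which the last level pushes.

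**Theorem 3.2.** *Let $\alpha=\max\{100\eta,(100\delta)^{1/p}\}$, and suppose $\alpha\le1/(20\sqrt p)$. Every controller of accuracy $(\eta,\delta)$ for (5) has gain at least*

$$\frac1{20\,\alpha^p}\ \ge\ \frac{100^{-p}}{20\,(\delta+\eta^p)}.$$

*Proof.* We can assume that the gain is finite, so that the commands are continuous. Note that $\eta\le\alpha/100$, $\delta\le\alpha^p/100$ and $\alpha<0.036$.

*Change of variables.* We use the accuracy only at true states $(\alpha,\beta_0,\varepsilon_0)$ with $|\beta_0|\le\alpha/2$ and $\varepsilon_0\in\{0,2\alpha^p\}$. Let $(a,\beta,\varepsilon)$ be a state within $\delta$ at which the command is $\eta$-optimal. Write $\hat x=(x_1,\dots,x_{p-1})$ and

$$v=\Big(\frac\varepsilon a,\dots,\frac{\varepsilon}{a^{p-1}}\Big),\qquad \xi=\hat x-x_pv,\qquad\xi_0=\beta,\qquad\tilde a=a-\frac{\varepsilon}{a^{p-1}}.$$

The slacks are $a\xi_k-\xi_{k-1}$ for $k<p$, and $\tilde ax_p-\xi_{p-1}$ for $k=p$. For $j<p$, the ratio $(a/\alpha)^j$ is within $10^{-3}$ of 1. It follows that

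$$\begin{aligned}\|v\|&\le0.02\alpha,& |\tilde a-\alpha|&\le0.02\alpha&&\text{if }\varepsilon_0=0,\\ \|v\|&\le2.1\alpha,& |\tilde a+\alpha|&\le0.02\alpha&&\text{if }\varepsilon_0=2\alpha^p.\end{aligned}\tag{6}$$

*First phase.* Keep $\varepsilon_0=0$ and move $\beta_0$ from $-\alpha/2$ to $\alpha/2$. Set $x_0=\beta_0$. We show that for each $k\le p-2$ there is a time interval $I_k$ on which $|x_j|\le\alpha/2$ for all $j\le k$, and on which $x_k$ takes both values $\pm\alpha/2$. The whole phase serves as $I_0$.

On $I_k$, we have $|\xi_j|\le0.52\alpha$ for $j\le k$. The command $(\xi_1,\dots,\xi_k,\xi_k/a,0,\dots,0)$ is therefore in $B$. It has the same slacks as $x$ up to level $k$, and a zero slack at level $k+1$. By (3), $|a\xi_{k+1}-\xi_k|\le\eta$. With (6), this gives $\pm x_{k+1}\ge0.4$ when $x_k=\pm\alpha/2$.

For $k<p-2$, continuity then provides $I_{k+1}\subset I_k$. For $k=p-2$, it provides a time $t^*\in I_k$ at which $x_{p-1}=1/3$. At this time $\|\hat x\|\le0.34$.

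*Second phase.* Consider the motion that follows the first phase until $t^*$, then moves $\varepsilon_0$ from 0 to $2\alpha^p$ at unit speed. Let $x^+$ and $x^-$ be the commands at the start and at the end of this move. By causality, $x^+$ is the command found above.

Suppose that $\|x^+-x^-\|\le0.1$, and let $x$ be either of them. Then $\|\hat x\|\le0.44$ and $\xi_{p-1}\ge0.23-2.1\alpha>|\tilde a|$. Define $y$ by

$$y_p=0.8\operatorname{sign}\tilde a,\qquad \hat y=\hat x+(y_p-x_p)v.$$

By (6), $\|\hat y\|\le0.6$, so $y\in B$. The commands $x$ and $y$ have the same $\xi$, hence the same slacks before level $p$. At level $p$, (3) reads

$$\xi_{p-1}-\tilde ax_p\le\xi_{p-1}-0.8|\tilde a|+\eta.$$

Thus $x_p^+\ge0.7$ and $x_p^-\le-0.7$, a contradiction. The command therefore moves by more than $0.1$ in time $2\alpha^p$. $\square$

### 3.3 Conclusion

For $\delta=0$, the worst-case gain is of order $\eta^{-p}$. No choice of damping, weights or filter can improve this order. The next section shows that the term $\delta$ in the lower bound is also sharp.

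## 4 Smooth feedback by a change of state

### 4.1 Available options and principle

Averaging the optimum over a ball of radius $\delta$ gives a gain $O(1/\delta)$. However, an average of optimal commands need not be $\eta$-optimal at any nearby state (see Sec. 5.3).

We instead keep the values of a continuous law and change the states at which they are taken. Consider $\theta/\sqrt{\theta^2+z^2}$, which becomes arbitrarily steep as $z\to0$. Its transition can be stretched over a length $\delta$ by a change of variable that moves no point by more than $\delta$. In several variables, transitions of very different widths can cross or be tangent. We prove that they can still all be stretched at once.

Fix an integer $r\ge1$. In this section, *smooth* means definable and of class $C^r$ in all the variables.

**Theorem 4.1.** *Let $f:\mathbb R^N\times\mathbb R^M\to\mathbb R^n$ be smooth and bounded. There is a constant $C$ with the following property. For every $z\in\mathbb R^M$ and every $\delta>0$, there is a $C^r$ diffeomorphism $\psi$ of $\mathbb R^N$ such that, for all $\theta$ and $1\le k\le r$,*

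$$\|\psi(\theta)-\theta\|\le\delta,\qquad\|D^k\psi(\theta)\|\le C\delta^{1-k},\qquad\|D_\theta^k[f(\psi(\theta),z)]\|\le C\delta^{-k}.$$

No bound on the derivatives of $f$ is assumed.

The closest result is the Yomdin–Gromov lemma [Yomdin, 1987, Gromov, 1987, Pila and Wilkie, 2006], refined in [Binyamini and Novikov, 2021, Novikov and Zak, 2023]. It bounds the derivatives uniformly in $z$, but on several separate charts, and a control law would jump from one chart to the next. The strict triangulations of [Pawłucki, 2024] are global, but they concern one continuous map at a time.

Our induction on the derivatives in Sec. 4.3 follows the classical proofs, in particular that of [Binyamini and Novikov, 2021]. Those proofs subdivide the domain whenever a definable choice is discontinuous. We never subdivide. Each choice is replaced by finitely many smooth global ones (Lemma A.1), which are all treated together.

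A smooth map $g(\theta,z)$ is called *$r$-bounded* if its derivatives in $\theta$ of orders 1 to $r$ are bounded over all $(\theta,z)$. Nothing is required of the derivatives in $z$. Compositions are taken at fixed $z$, and they preserve $r$-boundedness. Cutoff functions are $C^r$, piecewise polynomial, with values in $[0,1]$.

### 4.2 One variable

A *shift of size $\rho$ in $[-a,a]$* is a smooth function $\varphi(y,z)$, $y\in\mathbb R$, such that $\varphi'>0$, $|\varphi-y|\le\rho$, and $\varphi=y$ for $|y|\ge a$. Primes denote derivatives in $y$.

**Lemma 4.2.** *Let $h(y,z)$ be a bounded definable $C^1$ map, and let $0<a<\bar a$ and $\rho>0$. There is an $r$-bounded shift $\varphi$ of size $\rho$ in $[-\bar a,\bar a]$ such that $(h\circ\varphi)'$ is bounded on the set $\{|\varphi|\le a\}$.*

*Proof.* Choose $a<a_1<\dots<a_r<\bar a$.

*Step 1: a smooth substitute for the variation of $h$.* We build a smooth bounded function $V$ and a constant $C_0$ such that

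$$V'\ge\|h'\|-C_0\qquad\text{for }|y|\le a_1.\tag{7}$$

Suppose first that $h$ is scalar. For each $z$, the set $\{y\in(-\bar a,\bar a):h'\ne0\}$ consists of at most $m$ intervals, with $m$ independent of $z$. For parameters $\sigma_i\in(-2,2)$, $\alpha_i,\beta_i\in\mathbb R$ and $\epsilon\in(0,1)$, set

$$W=\sum_{i=1}^m\sigma_i\,h(\pi_i(y),z),\qquad 2\pi_i(y)=\alpha_i+\beta_i+\sqrt{(y-\alpha_i)^2+\epsilon^2}-\sqrt{(y-\beta_i)^2+\epsilon^2}.$$

For a given $z$, let the $(\alpha_i,\beta_i)$ be the above intervals, and let $\sigma_i$ be the sign of $h'$ on them. Unused terms get $\sigma_i=0$. As $\epsilon\to0$, $\pi_i$ tends uniformly to the projection on $[\alpha_i,\beta_i]$. Moreover $0\le\pi_i'\le1$, and $\pi_i'\to1$ uniformly on compact subsets of $(\alpha_i,\beta_i)$. Since $h'$ vanishes at the endpoints lying in $(-\bar a,\bar a)$, $W'$ tends to $|h'|$ uniformly on $[-a_1,a_1]$.

The condition "$W'>|h'|-1$ on $[-a_1,a_1]$" can thus be met for every $z$. It is open and definable in $z$ and the parameters. Lemma A.1 gives smooth choices $s_j(z)$ of the parameters and a partition of unity $\chi_j(z)$. The function $\sum_j\chi_j(z)W(y,z,s_j(z))$ satisfies the same condition. It is definable, $C^1$ and bounded by $2m\sup|h|$.

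For a vector $h$, add these functions over the components. A smooth approximation in the $C^1$ sense, given by (F3) in App. A, then satisfies (7).

*Step 2: the first derivative.* Let $\chi$ be a cutoff equal to 1 on $[-a,a]$ and to 0 outside $(-a_1,a_1)$. For a small constant $c>0$, the function $Y=y+c\chi V$ satisfies

$$|Y-y|\le\rho/r,\qquad Y'\ge\tfrac12+c\chi\|h'\|.$$

Its inverse $\varphi_1$ is a shift of size $\rho/r$ in $[-a_1,a_1]$. It satisfies $\varphi_1'\le2$, and $\|(h\circ\varphi_1)'\|\le1/c$ where $|\varphi_1|\le a$. Up to a constant, this last bound survives composition on the right with any $r$-bounded shift.

*Step 3: higher derivatives.* Let $2\le k\le r$. Suppose that $\varphi_{k-1}$ is a shift in $[-a_{k-1},a_{k-1}]$ whose derivatives of orders 1 to $k-1$ are bounded. Let $H$ be its derivative of order $k-1$.

For each $z$, a uniformly bounded number of points $c_i$, including $\pm a_{k-1}$, cut $[-a_{k-1},a_{k-1}]$ into intervals where $H'$ is monotone and of constant sign. Integrate $H'$ from $y$ to the end of its interval, in the direction where $|H'|$ does not decrease. This gives $|H'(y)|\min_i|y-c_i|\le2\sup|H|$.

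With a strict inequality and a larger constant, this condition on $(z,c_i)$ is open. Fix $a_*\in(a_{k-1},a_k)$, apply Lemma A.1, and pool all the points obtained. We get smooth functions $c_1(z),\dots,c_J(z)$ with values in $(-a_*,a_*)$ such that

$$|H'(y,z)|\min_i|y-c_i(z)|\le C_1\quad\text{for all }(y,z).\tag{8}$$

By (F3), there is also a smooth $\epsilon(z)\in(0,1)$ with $\epsilon\max_y|H'|\le1$. For a small constant $\tau>0$, define successively

$$d_i=(\omega_1\circ\dots\circ\omega_{i-1})^{-1}(c_i),\qquad\omega_i(y)=y-(1-\epsilon)(y-d_i)\Big(1-\frac{(y-d_i)^2}{\tau^2}\Big)_+^{r+1}.$$

Each $\omega_i$ is smooth and $r$-bounded. It satisfies $\omega_i'\ge\epsilon$, $\omega_i(d_i)=d_i$ and $\omega_i'(d_i)=\epsilon$. If $\tau$ is small enough, $\Omega=\omega_1\circ\dots\circ\omega_J$ is an $r$-bounded shift of size $\rho/r$ in $[-a_k,a_k]$.

At the point $\Omega^{-1}(c_i)$, the factor $\omega_i$ is evaluated at $d_i$, so $\Omega'=O(\epsilon)$ there. Moreover $|(\Omega'^2)'|\le2\sup|\Omega''|\,\Omega'$. Integrating from that point gives

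$$\Omega'(y)^2\le C_2\big(\epsilon^2+\min_i|\Omega(y)-c_i|\big).\tag{9}$$

Let $\varphi_k=\varphi_{k-1}\circ\Omega$. Its $k$-th derivative is $H'(\Omega)\,\Omega'^k$ plus bounded terms. Since $k\ge2$, (8) and (9) show that it is bounded. The lower derivatives remain bounded. The shift $\varphi=\varphi_r$ proves the lemma. $\square$

### 4.3 One cube

**Lemma 4.3.** *Let $g(\theta,z)$ be smooth, bounded, and zero for $\theta\notin[-a,a]^N$. Let $\bar a>a$ and $\rho>0$. There is an $r$-bounded map $\psi(\theta,z)\in\mathbb R^N$ such that $g\circ\psi$ is $r$-bounded and, for each $i$:*

1. *$\psi_i$ depends only on $(\theta_1,\dots,\theta_i,z)$, and $\partial\psi_i/\partial\theta_i>0$;*
2. *$|\psi_i-\theta_i|\le\rho$, and $\psi_i=\theta_i$ whenever $|\theta_j|\ge\bar a$ for some $j\le i$.*

*Proof.* We use induction on $N$, for all parameter dimensions. There is nothing to prove for $N=0$.

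Write $\theta=(y,\xi)$ with $y\in\mathbb R$. The induction hypothesis, with $(y,z)$ as the parameter, gives a map $\tilde\psi(\xi,y,z)$. Let $\chi$ be a cutoff equal to 1 on $[-a,a]$ and supported in $(-\bar a,\bar a)$. Set

$$\hat\psi=\xi+\chi(y)(\tilde\psi-\xi),\qquad G(y,\xi,z)=\big(g(y,\hat\psi,z),\ \hat\psi-\xi\big).$$

The map $\hat\psi$ still has properties 1 and 2 in $\xi$, and $g(y,\hat\psi,z)=g(y,\tilde\psi,z)$. Hence $G$ is bounded, together with its derivatives in $\xi$ up to order $r$. It vanishes for $y$ outside a compact subinterval of $(-\bar a,\bar a)$.

It suffices to find an $r$-bounded shift $\varphi(y,z)$ of size $\rho$ in $[-\bar a,\bar a]$ such that $G(\varphi,\xi,z)$ is $r$-bounded. The map $\psi=(\varphi,\hat\psi(\xi,\varphi,z))$ then has all the required properties.

Call $(|\alpha|,\alpha_1)$ the *type* of a derivative $\partial^\alpha$ in $\theta$, and order the types lexicographically. The types $(k,0)$, $k\le r$, are already bounded. We treat the types $(k,j)$, $1\le j\le k\le r$, in increasing order, each time replacing $G$ by $G(\varphi,\xi,z)$ for a new $r$-bounded shift $\varphi$. By the chain rule,

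$$\partial^\alpha[G(\varphi,\xi,z)]=(\varphi')^{\alpha_1}\,(\partial^\alpha G)(\varphi,\xi,z)+\dots\tag{10}$$

The omitted terms are derivatives of $G$ of order less than $|\alpha|$, with bounded coefficients. They are absent if $\alpha_1=0$. The bounds already obtained are therefore preserved.

Consider a scalar component $G_c$ and an index $\alpha$ of the current type $(k,j)$. For each $i$, $G_c$ either vanishes for $|\xi_i|\ge\bar a$ or does not depend on $\xi_i$. The supremum $\mu(y,z)$ of $|\partial^\alpha G_c|$ over $\xi$ is thus attained on a fixed cube, and is continuous. Apply Lemma A.1 to the open condition $|\partial^\alpha G_c(y,\xi,z)|>\mu(y,z)-1$, with $\xi$ in a larger open cube. We get finitely many smooth bounded maps $\gamma(y,z)$ such that

$$\mu(y,z)\le1+\max_\gamma|\partial^\alpha G_c(y,\gamma(y,z),z)|.\tag{11}$$

Let $h$ collect all the maps $\gamma$ and all the functions $\partial^{\alpha-e_1}G_c(y,\gamma,z)$, over every $c$ and every $\alpha$ of this type. It is definable, bounded and $C^1$. Apply Lemma 4.2 to $h$, with an interval outside which $G$ vanishes. For the shift obtained,

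$$\big[\partial^{\alpha-e_1}G_c(\varphi,\gamma\circ\varphi,z)\big]'=\varphi'\,\partial^\alpha G_c+\sum_{i=2}^N(\gamma_i\circ\varphi)'\ \partial^{\alpha-e_1+e_i}G_c,$$

where $\gamma=(\gamma_2,\dots,\gamma_N)$ and the derivatives of $G_c$ are evaluated at $(\varphi,\gamma\circ\varphi,z)$.

When $\varphi$ lies in that interval, the left side and the $(\gamma_i\circ\varphi)'$ are bounded. The derivatives in the sum have type $(k,j-1)$, so they are bounded too. With (11), this bounds $\varphi'\mu(\varphi,z)$. Outside the interval, $\mu(\varphi,z)=0$. Since $j\ge1$, (10) now bounds the type $(k,j)$.

There are at most $r^2$ steps. We give each shift the size $\rho/r^2$, and we enlarge the interval slightly at each step while staying inside $(-\bar a,\bar a)$. The composition of these shifts is the required one. $\square$

**Lemma 4.4.** *Let $g(\theta,z)$ be smooth and bounded, and let $0<\rho<1/5$. There is an $r$-bounded map $\Psi(\theta,z)$ such that:*

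1. *each $\Psi(\cdot,z)$ is a diffeomorphism of $\mathbb R^N$, equal to the identity outside $[-9/5,9/5]^N$, with $\|\Psi-\theta\|_\infty\le\rho$;*
2. *the derivatives of $g\circ\Psi$ in $\theta$, up to order $r$, are bounded for $\theta\in[-1,1]^N$, uniformly in $z$.*

*Proof.* Multiply $g$ by a cutoff equal to 1 on $[-6/5,6/5]^N$ and to 0 outside $[-7/5,7/5]^N$. Apply Lemma 4.3 to the product, with $\bar a=8/5$.

Let $\chi$ be a cutoff equal to 1 on $[-8/5,8/5]$ and to 0 outside $[-9/5,9/5]$. Let $T_i$ be the map that replaces the coordinate $\theta_i$ by

$$\theta_i+(\psi_i-\theta_i)\prod_{j>i}\chi(\theta_j).$$

This expression has a positive derivative in $\theta_i$. So $T_i$ is a diffeomorphism, equal to the identity outside $[-9/5,9/5]^N$. It is $r$-bounded and preserves $[-8/5,8/5]^N$. On this last cube, $\Psi=T_1\circ\dots\circ T_N$ coincides with $\psi$, which gives the result. $\square$

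### 4.4 The whole space

It remains to apply Lemma 4.4 on a grid of step of order $\delta$. Cubes with disjoint interiors are treated simultaneously, so that the number of compositions does not depend on $\delta$.

*Proof of Theorem 4.1.* Call a set $\mathcal G$ of maps $\mathbb R^N\to\mathbb R^n$ *locally tame* if, for each $Q>0$, there is a smooth bounded map $g_Q(\theta,\zeta)$ with the following property. For all $G\in\mathcal G$ and $c\in\mathbb Z^N$, some parameter $\zeta$ gives

$$G(c+\theta)=g_Q(\theta,\zeta)\qquad\text{for }\|\theta\|_\infty\le Q.$$

The set $\mathcal G_0$ of all the maps $\theta\mapsto f(\tau\theta,z)$ is locally tame: take $f(e+\tau\theta,z)$, with $\zeta=(e,\tau,z)$.

Let $\Gamma_1,\dots,\Gamma_\nu$ be the $\nu=4^N$ cosets of $4\mathbb Z^N$ in $\mathbb Z^N$, and let $\rho=1/(2\nu)$. Given a locally tame set $\mathcal G_{j-1}$, apply Lemma 4.4 to its map $g_2$, and call $\Psi$ the result. For $G\in\mathcal G_{j-1}$ and each $c\in\Gamma_j$, choose a parameter $\zeta_c$ representing $G$ around $c$. Set

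$$\Psi_G(c+\theta)=c+\Psi(\theta,\zeta_c),\qquad\theta\in[-2,2]^N.$$

These cubes tile $\mathbb R^N$, and $\Psi$ is the identity near their boundaries. So $\Psi_G$ is a $C^r$ diffeomorphism. Its derivatives up to order $r$ are bounded everywhere. Those of $G\circ\Psi_G$ are bounded on the cubes $c+[-1,1]^N$, $c\in\Gamma_j$. These bounds do not depend on $G$.

The set $\mathcal G_j=\{G\circ\Psi_G:G\in\mathcal G_{j-1}\}$ is again locally tame. Indeed, for $c\in\mathbb Z^N$ and $\|\theta\|_\infty\le Q$,

$$\Psi_G(c+\theta)-c=\theta+\sum_{v\in\mathbb Z^N,\ \|v\|_\infty\le Q+2}t_v\big(\Psi(\theta-v,\zeta_{c+v})-\theta+v\big).$$

Here $t_v=1$ if $c+v\in\Gamma_j$. Otherwise $t_v=0$ and $\zeta_{c+v}$ is arbitrary. The right side is a smooth function of $\theta$ and of finitely many real parameters. Substituting it into $g_{Q+1}$ gives the required map.

Start from $G_0(\theta)=f(\tau\theta,z)$ with $\tau=\delta/\sqrt N$. Define $\Psi_j=\Psi_{G_{j-1}}$ and $G_j=G_{j-1}\circ\Psi_j$. In the maximum norm, any $\theta$ is within $1/2$ of a lattice point $c$, which belongs to some $\Gamma_j$. We have

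$$G_\nu=G_j\circ\Psi_{j+1}\circ\dots\circ\Psi_\nu .$$

The last $\nu-j$ maps move $\theta$ by less than $1/2$, so $G_j$ is evaluated inside $c+[-1,1]^N$. By the chain rule, the derivatives of $G_\nu$ up to order $r$ are bounded independently of $\theta$, $z$ and $\delta$. The diffeomorphism $\psi(\theta)=\tau\,\Psi_1\circ\dots\circ\Psi_\nu(\theta/\tau)$ proves the theorem. $\square$

### 4.5 The feedback law

**Theorem 4.5.** *For every tame hierarchy and every $r\ge1$, there is a constant $C$ with the following property. For all $\eta\in(0,1)$ and $\delta>0$, there is a $C^r$ feedback $u:\mathbb R^N\to B$ of accuracy $(\eta,\delta)$ such that*

$$\|D^ku\|\le C\delta^{-k},\qquad 1\le k\le r.$$

*Proof.* Let $P$ be the projection on $\Theta$. Parametrize $\lambda\in(0,1/2)$ by $z\in\mathbb R$, through a semialgebraic homeomorphism. Consider the set of the $(\theta,z,x)$ such that

$$\|x\|<1,\qquad F_\lambda(x,P\theta)<\min_BF_\lambda(\cdot,P\theta)+\lambda^p.$$

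It is open and definable, and its fibers over $(\theta,z)$ are nonempty and convex. With the notation of Lemma A.1, the map $f=\sum_j\chi_js_j$ is therefore a smooth selection $f(\theta,z)$ of these fibers. It is bounded by 1.

Apply Th. 4.1 to $f$. Given $\eta$ and $\delta$, take the $z$ that corresponds to $\lambda=\eta^2/(3R^2)$, and set $u(\theta)=f(\psi(\theta),z)$. By Lemma 2.1, $u(\theta)$ is $\eta$-optimal at $P\psi(\theta)$. For $\theta\in\Theta$, this state is within $\delta$ of $\theta$. $\square$

### 4.6 Conclusion

Let $L^*(\eta,\delta)$ be the infimum of the gains of the controllers of accuracy $(\eta,\delta)$.

**Theorem 4.6.** *For every tame Lipschitz hierarchy with $p$ levels, there is a constant $C$ such that, for all $\eta\in(0,1)$ and $\delta\ge0$,*

$$L^*(\eta,\delta)\le\frac{C}{\delta+\eta^p},$$

*and this bound is achieved by a feedback. For each $p\ge2$, the hierarchy (5) also satisfies $L^*(\eta,\delta)\ge c_p/(\delta+\eta^p)$, with $c_p>0$, for all sufficiently small $\eta$ and $\delta$.*

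*Proof.* Use Th. 4.5 if $\delta\ge\eta^p$, and Th. 3.1 otherwise. The lower bound is Th. 3.2. $\square$

## 5 An explicit controller using a delay

The proof of Th. 4.5 gives no usable estimate of $C$. A controller with memory only has to stretch the transitions along the motion, and explicit constants can then be obtained.

### 5.1 Algorithm principle

The state is sampled with period $\delta/2$. During each period, the controller replays the weighted optimum between the last two samples, at constant speed.

**Algorithm 1** Delayed hierarchical control

1. Set $\lambda=\eta^2/(3R^2)$ and $t_i=i\delta/2$. On $[t_0,t_1]$, output $x_\lambda(\theta(0))$.
2. At time $t_i$, $i\ge1$, form the curve $\tau\mapsto x_\lambda\big((1-\tau)\theta(t_{i-1})+\tau\theta(t_i)\big)$, $\tau\in[0,1]$.
3. On $[t_i,t_{i+1}]$, output this curve, parametrized proportionally to arc length.

### 5.2 Gain

**Theorem 5.1.** *Suppose that the entries of the $A_k$ and $b_k$ are polynomials of degree at most $d\ge1$, bounded on $\Theta$, and that $s$ rows are inequalities. For all $\eta\in(0,1)$ and $\delta>0$, Alg. 1 has accuracy $(\eta,\delta)$ and gain at most*

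$$40\cdot2^s\,d^2n^3/\delta .$$

This bound depends neither on $\eta$, nor on the number of levels, nor on the number of equalities.

*Proof.* For $t\in[t_i,t_{i+1}]$, both samples are within $\delta$ of $\theta(t)$, and so is the segment between them. The accuracy follows from Lemma 2.1.

It remains to show that each curve $x(\tau)$ of step 2 has length at most $20\cdot2^sd^2n^3$. We use the classical method of counting level crossings [Yomdin and Comte, 2004].

Let $S$ be the set of the inequality rows violated by $x(\tau)$. The optimality conditions of (4) read

$$(M_S(\tau)+\mu I)\,x=g_S(\tau),\qquad\mu\ge0,\qquad\mu(1-\|x\|^2)=0.$$

Here $M_S$ is positive definite, and the entries of $M_S$ and $g_S$ are polynomials of degree at most $2d$. By Cramer's rule, $x=v/D$, where $D=\det(M_S+\mu I)>0$. Both $D$ and $v$ have degree at most $2dn$ in $(\tau,\mu)$.

The pair $(\tau,\mu)$ is a zero of $\mu(D^2-\|v\|^2)$. This polynomial is monic in $\mu$, hence nonzero, and has degree at most $4dn+1$. Let $\Pi$ be the product of its irreducible factors that do not divide $D$. If $x_i(\tau)=c$, then $(\tau,\mu)$ is a common zero of $\Pi$ and $v_i-cD$.

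A factor of $\Pi$ divides $v_i-cD$ for at most one value of $c$. For all but finitely many $c$, Bézout's theorem thus allows at most $2dn(4dn+1)\le10d^2n^2$ common zeros.

There are $2^s$ sets $S$. So the continuous function $x_i$ takes almost every value of $[-1,1]$ at most $10\cdot2^sd^2n^2$ times. Its total variation is the integral of this count, and is at most $20\cdot2^sd^2n^2$. Summing over the $n$ coordinates bounds the length. $\square$

### 5.3 Cost of the inequalities

For equalities, the constant of Th. 5.1 is polynomial. We now show that each inequality can really double it. The construction iterates a tent map, as is done for neural networks in [Telgarsky, 2016].

Take the $n=2s+1$ variables $x_0,y_1,x_1,\dots,y_s,x_s$, the state $(a,\beta)\in[-1,1]^2$, and $\sigma=1/(4\sqrt n)$. The first level is $ax_0=\beta$. It is followed, for $k=1,\dots,s$, by the three levels

$$y_k\ge x_{k-1}\quad\prec\quad y_k=0\quad\prec\quad x_k=8y_k-4x_{k-1}-2\sigma.\tag{12}$$

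**Theorem 5.2.** *Let $\delta\le1/10$ and $0<\eta\le\min(\delta,\sigma/9)$. Every controller of accuracy $(\eta,\delta)$ for this hierarchy has gain at least $2^s/(20\sqrt n\,\delta)$.*

*Proof.* Assume that the gain is finite. Keep $a=10\delta$ and move $\beta$ from $-5\delta$ to $5\delta$, in time $10\delta$. The first level is feasible at all the states within $\delta$ of this motion, so its slack is at most $\eta$ in absolute value. Hence $x_0\le-3/11$ at the start and $x_0\ge3/11$ at the end.

Consider a time at which $|x_0|,\dots,|x_{k-1}|\le\sigma$. We claim that

$$|y_k-(x_{k-1})_+|\le\eta,\qquad\big|x_k-(4|x_{k-1}|-2\sigma)\big|\le9\eta.\tag{13}$$

Assume this for the smaller indices. Compare the command with the one that keeps the variables preceding $y_k$, replaces $y_k$ by $(x_{k-1})_+$, and sets the others to zero. Applied to the first two levels of (12), condition (3) gives $y_k\ge x_{k-1}-\eta$ and $|y_k|\le(x_{k-1})_++\eta$. These imply the first bound.

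Next compare with the command that keeps the variables up to $y_k$, solves the third level exactly, and sets the others to zero. The slack of that level is thus at most $\eta$ in absolute value, which gives the second bound. Both competing commands have coordinates bounded by $3\sigma$, so they belong to $B$.

Call a *$k$-crossing* a time interval on which $|x_0|,\dots,|x_k|\le\sigma$ and $x_k$ goes from one of the values $\pm\sigma$ to the other. A 0-crossing exists, since $\sigma<3/11$. On a $(k-1)$-crossing, (13) gives $x_k\ge\sigma$ at both ends, and $x_k\le-\sigma$ where $x_{k-1}=0$. Such an interval therefore contains two $k$-crossings with disjoint interiors. Finally, $x_s$ travels at least $2^{s+1}\sigma$ in time $10\delta$. $\square$

The constant of Th. 4.5 must therefore grow exponentially with $s$ in the worst case. The same example rules out averaging. For its two-dimensional state, the average over a ball of radius $\delta$ has a gain $O(1/\delta)$ independent of $s$, so it cannot have the required accuracy when $s$ is large.

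## 6 Example of use

Consider inverse kinematics, with $\theta=q$ and $\dot q=u(q)$. Level $k$ is given by a task function $e_k(q)$, whose components should be zero or nonpositive. It has $A_k=\partial e_k/\partial q$ and $b_k=-\kappa_ke_k$, with $\kappa_k>0$. Suppose that this hierarchy is tame and Lipschitz, and let $u$ be the feedback of Th. 4.5 with $r=2$.

*Crossing singularities.* The closed loop has a unique solution from every initial configuration. Its acceleration is $O(1/\delta)$ and its jerk is $O(1/\delta^2)$, whatever $\eta$ and whatever singularities are met. While $q\in\Theta$, the robot moves as if an $\eta$-optimal solver were fed by sensors with an error of at most $\delta$.

*Feasible levels.* Suppose that $q(t)$ stays in $\Theta$, and that the first $k$ levels can be satisfied together in $B$ at every state within $\delta$ of it. By (2) and (3), $\|w_j(u(q),q)\|\le\eta+\ell\delta$ for $j\le k$. Let $E_j$ be the norm of the violation of task $j$. Then $\frac{d}{dt}E_j^2/2\le-\kappa_jE_j^2+E_j\|w_j\|$, so

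$$E_j(t)\le e^{-\kappa_jt}E_j(0)+(\eta+\ell\delta)/\kappa_j .$$

This holds regardless of the conflicts at the lower levels.

*Inserting and removing tasks.* Add a variable $\zeta_k\in[-1,1]$ to the state, and multiply $A_k$ and $b_k$ by $\max(\zeta_k,0)$. The hierarchy remains tame, so Th. 4.5 applies. Level $k$ is absent when $\zeta_k\le-\delta$. It is present, scaled by at least $1-\delta$, when $\zeta_k=1$. Any number of tasks can thus be inserted or removed at the same time, with bounds on the derivatives that do not depend on $\eta$. Listing a task at two levels also allows its priority to be changed.

## 7 Conclusion

We have determined the worst-case cost of making a tame Lipschitz hierarchy continuous. The optimal gain is of order $1/(\delta+\eta^p)$, up to constants depending on the hierarchy. A method that solves the problem at the exact state may have to pay a factor $1/\eta$ per level. A method that accepts a small error on the state can enforce the priorities as closely as desired with a bounded gain. With a delay and polynomial data, the constant is polynomial for equalities, and doubles with each inequality in the worst case.

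Several questions remain. The smooth feedback is only proved to exist, and we do not know whether a feedback can match the constant of the delayed controller. Alg. 1 assumes that the solution path of a widely weighted problem can be followed, and its numerical cost has not been studied. Finally, the closed-loop estimate of Sec. 6 covers the feasible levels only. The convergence of conflicting levels under these controllers is open.

## A Some basics on definable sets

An o-minimal structure on the real field is a collection of subsets of the spaces $\mathbb R^m$. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. Its sets are called *definable*, and so are the maps whose graph it contains. Compositions, inverses, derivatives and finite-valued suprema of definable maps are definable. We use the following facts.

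- **(F1)** A definable function of one variable is piecewise monotone. In a definable family, the number of pieces is uniformly bounded, and so is the number of components of a subset of $\mathbb R$ [van den Dries, 1998].
- **(F2)** A definable family of nonempty sets has a definable selection. The domain of a definable map splits into finitely many locally closed definable cells on which the map is continuous. A continuous definable function on a relatively closed subset of a definable set has a continuous definable extension to that set [van den Dries, 1998].
- **(F3)** Let $k\in\{0,1\}$. On an open definable set, let $h$ be definable and $C^k$, and let $\epsilon$ be definable, continuous and positive. There is a definable $C^r$ function whose derivatives of orders 0 to $k$ are within $\epsilon$ of those of $h$ [Escribano, 2002].
- **(F4)** A finite cover of $\mathbb R^M$ by open definable sets has a definable $C^r$ partition of unity, with closed supports contained in these sets [van den Dries and Miller, 1996, Escribano, 2002].

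**Lemma A.1.** *Let $X$ be a product of open intervals. Let $O\subset\mathbb R^M\times X$ be open and definable, with a nonempty fiber over every $z\in\mathbb R^M$. There are finitely many definable $C^r$ maps $s_j:\mathbb R^M\to X$, and a definable $C^r$ partition of unity $\chi_j$, such that $(z,s_j(z))\in O$ whenever $\chi_j(z)>0$.*

*Proof.* After a semialgebraic diffeomorphism, we can assume $X=\mathbb R^m$. By (F2), the fibers have a definable selection that is continuous on finitely many cells $E_j$. Each cell is closed in some open definable set, so the selection extends continuously from $E_j$ to that set.

Restrict this extension to the open set $W_j\supset E_j$ over which its graph lies in $O$. By (F3), replace it by a definable $C^r$ map on $W_j$ whose graph is still in $O$. By (F4), take a partition of unity $\chi_j$ subordinate to the $W_j$.

Applying (F4) to the cover $\{W_j,\mathbb R^M\setminus\operatorname{supp}\chi_j\}$ gives a function equal to 1 on $\operatorname{supp}\chi_j$ and supported in $W_j$. Multiply the map by this function, and extend it by zero to obtain $s_j$. $\square$
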